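# A note on the query complexity of set union knapsack with submodular profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan's greedy analysis of set union knapsack, with every element in at most $d$ items, leads to the factor $1-e^{-1/d}$. We show that for every $d\ge2$ this is the exact threshold when the profit is a monotone submodular function given by a value oracle. A greedy algorithm attains it in polynomial time. Exceeding it by a fixed $\varepsilon>0$ on $m$ items takes more than $\exp(2^{(\log m)^c})$ queries, where $c=c(d,\varepsilon)>0$. This bound needs no complexity assumption, and it holds for unit weights, a set system known in advance and unlimited computation. Unlike for $d=1$, the barrier is not exponential. For every $\gamma>0$, an algorithm with $\exp(O(m^\gamma))$ queries and unlimited computation exceeds the factor by a constant depending on $d$ and $\gamma$.

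*Keywords:* approximation, set-union knapsack, submodular function, value oracle, short code

## 1. Introduction

An instance of the set union knapsack problem (SUKP) has a set $\mathcal S$ of $m$ items, each item $i$ being a set $S_i$ of elements with nonnegative weights $w_e$. For $A\subseteq\mathcal S$, let $W(A)$ be the weight of $\bigcup_{i\in A}S_i$. We seek a set $A$ of maximum profit $P(A)$ with $W(A)\le B$. Throughout, every element lies in at most $d$ items, where $d\ge2$ is a constant. For linear $P$, Arulselvan [2] adapted the greedy analysis of budgeted maximum coverage [8], arrived at the factor $1-e^{-1/d}$, and suggested that the true factor is the larger number $1/d$.

We ask whether $1-e^{-1/d}$ is the right answer for the common generalization of these two problems. Thus $P$ is monotone and submodular, $P(\emptyset)=0$, and $P$ can be queried on any set. The set system is part of the input. With unit weights, this is the densest $k$-subhypergraph problem of maximum degree $d$ with a submodular value on the induced hyperedges.

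For $d=1$ the threshold is $1-1/e$, and exceeding it takes exponentially many queries [10, 11, 12]. Iyer and Bilmes [7] study general submodular costs, and Feldman, Harshaw and Karbasi [6] prove a bound of $1-e^{-1/k}$ for $k$-extendible systems. The lower bounds in [6, 7], like that of Bruggmann and Zenklusen [5], hide the constraint behind an oracle. Here the algorithm knows every feasible set, and with unlimited computation it solves the linear case exactly after $m$ queries. Any hardness must therefore come from the profit alone. To our knowledge, no bound better than $1-1/e$ was known in this setting.

We first check that greedy attains $1-e^{-1/d}$ (Theorem 2.2). This step is routine and follows [2, 8, 11]. Our main result is that the factor cannot be improved by a constant with quasi-polynomially many queries (Theorem 3.6). We construct a profit that is essentially at most the cost on every set the algorithm can find, but is almost $d$ times the cost on one hidden set. The matroids of Balcan and Harvey [3] also hide a valuable set among known candidates, but require the candidates to be nearly disjoint. Our construction instead uses a random circulation on the short code graph of Barak et al. [4]. Finally, we show that subexponentially many queries do improve the factor (Theorem 4.4), using the decomposition of Arora, Barak and Steurer [1].

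## 2. Algorithm and Analysis

Write $P(Q\mid G)=P(G\cup Q)-P(G)$ and $x_+=\max(x,0)$, and let $OPT$ be an optimal set. The frequency bound gives
$$\sum_{i\in A}W(\{i\})\le d\,W(A).\tag{1}$$
Order $OPT$ by repeatedly taking an item of largest marginal profit. We call the first $h$ items the *seed* $Y$ of size $h$. By submodularity,
$$P(i\mid Y)\le P(Y)/h\qquad(i\in OPT\setminus Y).\tag{2}$$
The *residual instance* of a feasible set $Y$ is obtained by deleting its items and all their elements. It has cost $W'$, budget $B'=B-W(Y)$ and profit $P(\cdot\mid Y)$. We compute the greedy ratios in this instance, because the seed consumes part of the budget. (The inequality $W(\bigcup_iS_i)\ge B$ in the preprint of [2] leaves the seed out, and we do not rely on it.)

GREEDY-SUKP

1. **for all** feasible $Y$ with $|Y|\le2$ **do**
2. &emsp;Form the residual instance and discard the items with $P(i\mid Y)>P(Y)/2$.
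3. &emsp;Let $G$ consist of $Y$ and the remaining items with $W'(\{i\})=0$.
4. &emsp;Repeatedly add a remaining item maximizing $P(i\mid G)/W'(\{i\})$. Stop when none is left, or before the sum of the added $W'(\{i\})$ exceeds $B'$.
5. **return** the best $G$.

**Lemma 2.1.** *Let $A$ be covered by members of a family $\mathcal Q$ whose costs sum to at most $C>0$. Let $G$ contain all items of cost zero, and let $Q$ maximize $P(Q\mid G)/W(Q)$ among the members of positive cost. Then*
$$(P(A)-P(G\cup Q))_+\le e^{-W(Q)/C}\,(P(A)-P(G))_+ .$$

*Proof.* Summing marginal profits over the cover gives $P(A)-P(G)\le C\,P(Q\mid G)/W(Q)$. Now use $1-x\le e^{-x}$. □

**Theorem 2.2.** *For $d\ge2$, GREEDY-SUKP is a polynomial time $(1-e^{-1/d})$-approximation.*

*Proof.* We may assume $|OPT|>2$. Consider the seed $Y$ of size 2. By (2), no item of $OPT$ is discarded. If $B'=0$ or the items run out, then $G\supseteq OPT$. Otherwise let $i$ be the item at which Step 4 stops. By (1) and Lemma 2.1, applied in the residual instance with $C=dB'$,
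$$P(G\cup\{i\})\ge P(Y)+(1-e^{-1/d})(P(OPT)-P(Y)).$$
Removing $i$ loses at most $P(Y)/2\le e^{-1/d}P(Y)$, which proves the claim. □

## 3. Lower Bound

We start with the short code graph. Let $\ell>k\ge2$, $\kappa=2^{-k}$ and $D=2^\ell$. Let $V_0$ be the space of functions $\mathbb F_2^\ell\to\mathbb F_2$ of degree at most $k$, and let $\mathcal H$ be the set of affine subspaces of codimension $k$. A *step* takes $u\in V_0$ to $u+1_H$, for a uniform $H\in\mathcal H$.

Let $\theta_x$, $x\in\mathbb F_2^\ell$, be independent complex numbers with independent standard normal real and imaginary parts. Put
$$Z(u)=D^{-1/2}\sum_x\theta_x(-1)^{u(x)}.$$
For $u,v$ equal or one step apart, define
$$a(u,v)=\tanh\frac{\operatorname{Im}(\overline{Z(u)}Z(v))}{\sqrt\kappa},\qquad \xi(u,v)=\frac1{2\pi}\arg\frac{Z(v)}{Z(u)}\in(-\tfrac12,\tfrac12).$$
We ignore the null event on which some $\xi$ is undefined. Both functions are antisymmetric, and both change sign when $\theta$ is conjugated.

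For a step $u\to v$, the pair $(Z(u),Z(v))$ is distributed as $(Z,\rho Z+\sqrt{1-\rho^2}Z')$, where $\rho=1-2\kappa$ and $Z,Z'$ are independent copies of $\theta_x$. Hence $M_1=\mathbb E[a\xi]$ and $M_2=\mathbb E[\xi^2]$ depend only on $k$.

**Lemma 3.1.** *(i) $M_1>0$, and $M_2/M_1\to0$ as $k\to\infty$.*

*(ii) For fixed $u\in V_0$, $h:\mathcal H\to[-1,1]$ and $s>0$,*
$$\Pr_\theta\big[\,|\mathbb E_H\,h(H)\,a(u,u+1_H)|>s\,\big]\le3e^{-s\sqrt D/4}.$$

*Proof.* (i) The functions $a$ and $\xi$ have the same sign, so $M_1>0$. Since $|\arg(1+w)|\le\pi|w|$, we have $|\xi|/\sqrt\kappa\le2|Z'/Z|$, which is integrable. As $\kappa\to0$,
$$\xi/\sqrt\kappa\to\operatorname{Im}(Z'/Z)/\pi,\qquad a\to\tanh(2\operatorname{Im}(\overline ZZ')).$$
By dominated convergence, $M_1/\sqrt\kappa$ has a positive limit and $M_2/\sqrt\kappa\to0$.

(ii) Absorbing signs into $\theta$, assume $u=0$, and write $Z=Z(0)$. Then
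$$Z(1_H)=\rho Z-2D^{-1/2}\sum_x(1_H(x)-\kappa)\theta_x .$$
The vectors $1_H-\kappa$ are orthogonal to the constants, so these sums are jointly independent of $Z$. Given $Z$, the numbers $\operatorname{Im}(\overline ZZ(1_H))$ are therefore jointly distributed as $2|Z|D^{-1/2}\langle1_H-\kappa,b\rangle$, with $b$ a standard real Gaussian vector.

The covariance matrix of $1_H$ has diagonal entries $\kappa(1-\kappa)$ and other entries $-\kappa(1-\kappa)/(D-1)$, so its norm is at most $\kappa$. Thus the average in (ii) is an odd function of $b$ with Lipschitz constant at most $2|Z|/\sqrt D$. Gaussian concentration bounds the conditional probability by $2\exp(-s^2D/(8|Z|^2))$. Finally, $|Z|^2\le s\sqrt D/2$ except with probability $e^{-s\sqrt D/4}$. □

**The set system.** Fix a large integer $q$ and put $\delta=1/q$. By Lemma 3.1(i), we can choose $k$ so that $j=\lceil2/M_1\rceil$ satisfies $jM_2\le\delta^4$. Then choose an integer $t\ge4j^2e^{2j}/\delta$. These parameters stay fixed while $\ell\to\infty$.

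The items are the points $z=(z_0,z_1,\dots,z_t)$ of $V=\mathbb Z_q\times V_0^t$, and $\mu$ is the uniform measure on $V$. A *move* from $z$ puts each $i\in\{1,\dots,t\}$ into a set $J$ independently with probability $j/t$, and takes an independent step in each coordinate of $J$. Moves are symmetric. Let $y_z(T)$ be the probability that a move from $z$ ends in $T$.

A move is determined by a uniform string in $(\{1,\dots,t\}\times\mathcal H)^t$. For every $z$ and every $d$-tuple of such strings, create an element that belongs to the endpoints of the $d$ moves. Give all elements the same weight, with total weight 1. Each element lies in at most $d$ items. With $g(y)=1-e^{-dy}$, the cost satisfies
$$W_1(T)=\mathbb E_z[1-(1-y_z(T))^d]\ge\max\{\mu(T),\ \mathbb E_z\,g(y_z(T))\}.\tag{3}$$

**The hidden set.** From now on $\theta$ consists of $t$ independent copies of the Gaussian vector. The $i$-th copy defines $Z_i,a_i,\xi_i$ on coordinate $i$. Put
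$$\varphi(z)=\frac1{2\pi}\sum_{i=1}^t\arg Z_i(z_i)\in\mathbb R/\mathbb Z,\qquad X=\{z:\varphi(z)\in[\delta z_0,\delta z_0+\delta)\}.$$
Then $\mu(X)=\delta$. Call a move $z\to v$ *typical* if
$$\sum_ia_i(z_i,v_i)\xi_i(z_i,v_i)\ge1\quad\text{and}\quad\sum_i\xi_i(z_i,v_i)^2\le\delta^3.$$
For $\lambda\in[0,1]$, let $r_\lambda(z,v)=\prod_i(1+\lambda a_i(z_i,v_i))$, and define a measure on $V$ by
$$R_{z,\lambda}(T)=\mathbb E_v\big[r_\lambda(z,v)\,1\{z\to v\text{ is typical}\}\,1_T(v)\big].$$
Here $v$ is a random move from $z$. In expectations, $z$ and $\lambda$ are uniform. An ordinary move from $X$ tends to stay in $X$, whereas the tilt $r_\lambda$ carries it around the circle and out of $X$.

For two independent moves $v,v'$ from $z$, with index sets $J,J'$, define
$$\Gamma(u,u')=\mathbb E\Big[\big(7\delta+2^{|J|+|J'|}1\{J\cap J'\ne\emptyset\}\big)\,1\{v=u,\ v'=u'\}\Big].$$
This measure on $V\times V$ is symmetric and translation invariant, and it does not depend on $\theta$. Its mass is at most $7\delta+t(2j/t)^2(1+j/t)^{2t}\le8\delta$. Hence
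$$\Gamma(T\times V)\le8\delta\,\mu(T).\tag{4}$$

The next lemma is the key step. It bounds a quantity depending on $\theta$, at every pair of items, by a small public one.

**Lemma 3.2.** *For all $u,u'\in V$,*
$$\mathbb E_{z,\lambda}\big[1_X(z)\,R_{z,\lambda}(u)\,R_{z,\lambda}(u')\big]\le\Gamma(u,u').$$

*Proof.* Write the left side as an expectation over $z,\lambda$ and two moves $v,v'$. Since $r_\lambda(z,v)\le2^{|J|}$, the second term of $\Gamma$ covers the event $J\cap J'\ne\emptyset$. Now condition on $v=u$, $v'=u'$ and $J\cap J'=\emptyset$. It suffices to bound the conditional expectation by $7\delta$.

The set $I=J\cup J'$ consists of the coordinates in which $u$ and $u'$ differ. Since steps are symmetric, $J$ is a uniform subset of $I$. The point $z$ agrees with $u'$ on $J$ and with $u$ elsewhere. Write $a_i=a_i(u_i,u_i')$ and $\xi_i=\xi_i(u_i,u_i')$. We may assume that some choice of $J$ makes both moves typical. Then
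$$\Lambda:=\sum_{i\in I}a_i\xi_i\ge2,\qquad\sum_{i\in I}\xi_i^2\le2\delta^3 .$$
By antisymmetry,
$$r_\lambda(z,u)\,r_\lambda(z,u')=\prod_{i\in J}(1-\lambda a_i)\prod_{i\in I\setminus J}(1+\lambda a_i).$$
So the conditional expectation is at most $\Pr[z\in X]$ in the following experiment: draw $\lambda$, and then put each $i\in I$ into $J$ independently with probability $(1-\lambda a_i)/2$.

We have $z_0=u_0$ and $\varphi(z)=\varphi(u)+\sum_{i\in J}\xi_i$. Given $\lambda$, the last sum has mean $(\sum_I\xi_i-\lambda\Lambda)/2$ and variance at most $\delta^3/2$. It is within $\delta$ of its mean except with probability $\delta/2$. As $\lambda$ varies, the mean is uniform on an interval of length at least 1, so its density modulo 1 is at most 2. It falls in a given arc of length $3\delta$ with probability at most $6\delta$. Thus $\Pr[z\in X]\le7\delta$. □

**Lemma 3.3.** *Let $\ell$ be large and fix $T\subseteq V$. With probability at least $1-\exp(-D^{1/3})$, for all $z$ and $\lambda$,*
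$$\big|\mathbb E_v[r_\lambda(z,v)1_T(v)]-y_z(T)\big|\le\delta.$$

*Proof.* Expand $r_\lambda=\sum_I\lambda^{|I|}\prod_{i\in I}a_i$. The empty set contributes $y_z(T)$. For $I\ne\emptyset$, pick $i\in I$ and condition on all Gaussian vectors except the $i$-th. Since $a_i(z_i,z_i)=0$, the coefficient $\mathbb E_v[1_T(v)\prod_{i'\in I}a_{i'}]$ has the form treated in Lemma 3.1(ii). Apply that lemma with $s=2^{-t}\delta$, and take a union bound over $z$ and $I$. This suffices because $\log|V|=O(\ell^k)$. □

**The profit.** We replace $g$ by its tangent beyond a point $\beta$:
$$\Phi(y,\beta)=\begin{cases}g(y),&y\le\beta,\\ g(\beta)+g'(\beta)(y-\beta),&y>\beta.\end{cases}$$
Define
$$\begin{aligned}
\beta_{z,\lambda}(T)&=R_{z,\lambda}(T)+(1-R_{z,\lambda}(V))_++\delta,\\
C(T)&=d^3\,\Gamma(\{(u,u'):u\in T\text{ or }u'\in T\})+8d^2\delta\,\mu(T),\\
f_0(T)&=\mathbb E_z\,g(y_z(T))+C(T),\\
f_\theta(T)&=\mathbb E_{z,\lambda}\big[1_X(z)\,\Phi(y_z(T),\beta_{z,\lambda}(T))+1_{V\setminus X}(z)\,g(y_z(T))\big]+C(T).
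\end{aligned}$$

**Lemma 3.4.** *The function $f_\theta$ is monotone and submodular, and $f_\theta(\emptyset)=0$.*

*Proof.* The last claim follows from $\Phi(0,\beta)=0$. The function $g(y_z(\cdot))$ is monotone and submodular, so we only need to control $\Phi$. On $0\le y\le1$, $\beta\ge0$, its partial derivatives are
$$\Phi_y=de^{-d\min(y,\beta)},\qquad\Phi_\beta=-d^2e^{-d\beta}(y-\beta)_+ .$$
The first is nonincreasing in both variables. The second is nonincreasing in $y$, and its slope in $\beta$ is at most $d^3+d^2\le2d^3$. So both partial derivatives of $\Phi-d^3\beta^2$ are nonincreasing in both variables.

The functions $y_z$ and $\beta_{z,\lambda}$ are modular and nondecreasing. It follows that the second difference of $\Phi(y_z(T),\beta_{z,\lambda}(T))$ in distinct items $u,u'\notin T$ is at most $2d^3R_{z,\lambda}(u)R_{z,\lambda}(u')$. By Lemma 3.2, these terms contribute at most $2d^3\Gamma(u,u')$. The second difference of $C$ is $-2d^3\Gamma(u,u')$, so $f_\theta$ is submodular.

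For monotonicity, note that $\Phi_y\ge0$ and $(y-\beta)_+\le R_{z,\lambda}(V)$, because $\beta\ge1-R_{z,\lambda}(V)$. Adding $u$ thus lowers $\Phi$ by at most $d^2R_{z,\lambda}(u)R_{z,\lambda}(V)$. By Lemma 3.2 and (4), the total loss is at most $8d^2\delta/|V|$. The last term of $C$ pays for it. □

**Lemma 3.5.** *Let $\eta>0$. If $q$, and then $\ell$, are large enough, there is a distribution of $\theta$ such that:*

*(i) always $W_1(X)\le(1+\eta)\delta$ and $f_\theta(X)\ge(1-\eta)d\delta$;*

*(ii) for each fixed $T$, $\Pr[f_\theta(T)\ne f_0(T)]\le2\exp(-D^{1/3})$;*

*(iii) $f_0\le(1+\eta)W_1$.*

*Proof.* By (3) and (4), $C\le24d^3\delta W_1$, which gives (iii).

If the conclusion of Lemma 3.3 holds for $V\setminus T$, then
$$\beta_{z,\lambda}(T)\ge1-R_{z,\lambda}(V\setminus T)+\delta\ge1-y_z(V\setminus T)=y_z(T)$$
for all $z,\lambda$, and so $f_\theta(T)=f_0(T)$. It therefore suffices to prove that (i) holds with probability at least $1/2$ for Gaussian $\theta$, and to condition on that event.

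Put
$$\Delta_1=\Pr_{z,v}[v\notin X\mid z\in X],\qquad\Delta_2=\mathbb E_{z,\lambda}[(1-R_{z,\lambda}(V))_+\mid z\in X].$$
Given $z\in X$, the coordinates $z_1,\dots,z_t$ are still uniform. So $\Delta_1$ is the probability that $\varphi(z)$ and $\varphi(v)$ lie in different arcs among the $q$ arcs. Multiplying the first Gaussian vector by a random unit complex number preserves its law and all $\xi_i$, and shifts $\varphi$ uniformly. The $\xi_i$ are independent and centered, so
$$\mathbb E_\theta\Delta_1\le q\,\mathbb E\Big|\sum_i\xi_i\Big|\le q\sqrt{jM_2}\le\delta .$$

Next,
$$(1-R_{z,\lambda}(V))_+\le(1-\mathbb E_vr_\lambda)_++\mathbb E_v[r_\lambda1\{\text{not typical}\}].$$
The first term has expectation at most $2\delta$, by Lemma 3.3 with $T=V$. Conjugating the $i$-th Gaussian vector changes the sign of $a_i$ and preserves typicality. Hence the second term has expectation $\Pr[\text{not typical}]$. The sum $\sum a_i\xi_i$ has mean $jM_1\ge2$ and variance at most $jM_2\le\delta^4$, while $\mathbb E\sum\xi_i^2\le\delta^4$. By Chebyshev's and Markov's inequalities, that probability is at most $2\delta$. Thus $\mathbb E_\theta(\Delta_1+\Delta_2)\le5\delta$, and with probability at least $1/2$ we have $\Delta_1+\Delta_2\le10\delta$.

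On this event, symmetry of the moves gives
$$W_1(X)\le\mu(X)+d\Pr[z\notin X,\ v\in X]\le\delta(1+10d\delta).$$
Lemma 3.2 and (4) give $\mathbb E[R_{z,\lambda}(X)^2\mid z\in X]\le8\delta$. Since $\Phi(y,\beta)\ge dye^{-d\beta}\ge d(y-d\beta)$,
$$f_\theta(X)\ge d\delta\big(1-\Delta_1-d(\sqrt{8\delta}+\Delta_2+\delta)\big)\ge d\delta(1-14d\sqrt\delta).$$
This proves (i) for small $\delta$. □

Lemma 3.5 supplies a gap of $d$. We combine it with a version of the standard hard function for $1-1/e$ [9, 12].

**Theorem 3.6.** *For every $d\ge2$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $m$. There are a budget and a set system with $m$ items and $m^{O(1)}$ elements of unit weight, each element in at most $d$ items. Every randomized algorithm that knows them, makes at most $\exp(2^{(\log m)^c})$ queries and returns a feasible set has, for some monotone submodular $P$, expected profit at most $(1-e^{-1/d}+\varepsilon)P(OPT)$.*

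*Proof.* Take a small $\eta>0$, let $L=\lceil2\eta^{-1}\ln(1/\eta)\rceil$, and use $N=LD$ disjoint copies of the set system. Set $B=(1+\eta)\delta D$. Draw $\theta$ from Lemma 3.5 and, independently, a uniform set $K$ of $D$ copies. For $T=(T_1,\dots,T_N)$ put
$$x_i=\min\Big\{1,\frac{f_\theta(T_i)}{d\delta}\Big\},\qquad\alpha=\frac1D\sum_{i\in K}x_i,\qquad\omega=\frac1D\sum_{i\notin K}x_i,$$
$$\Psi=1-\big(1-(\alpha-\eta)_+\big)e^{-\omega-\min(\alpha,\eta)},\qquad P(T)=\min\{\Psi,1-\eta\}.$$
The derivatives $\Psi_\alpha=e^{-\omega-\min(\alpha,\eta)}$ and $\Psi_\omega=1-\Psi$ are nonnegative and nonincreasing in both variables. As $\alpha$ and $\omega$ are monotone submodular functions of $T$, so is $P$. Taking $X$ in every copy of $K$ is feasible and gives $\alpha\ge1-\eta$. Hence $P(OPT)\ge1-2\eta$.

Define a reference function, which does not depend on $\theta$ or $K$, by
$$\sigma(T)=\frac1D\sum_{i=1}^N\min\Big\{1,\frac{f_0(T_i)}{d\delta}\Big\},\qquad P_0(T)=\min\{1-e^{-\sigma(T)},1-\eta\}.$$
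By Lemma 3.5(iii), every feasible $T$ has $\sigma(T)\le(1+\eta)^2/d$.

Fix any $T$. Except with probability $2N\exp(-D^{1/3})$, we have $f_\theta(T_i)=f_0(T_i)$ for all $i$, and then $\alpha+\omega=\sigma(T)$. Note that $\Psi\ge1-e^{-\alpha-\omega}$, with equality when $\alpha\le\eta$. If $\sigma(T)\ge\ln(1/\eta)$, both $P(T)$ and $P_0(T)$ equal $1-\eta$. Otherwise $\mathbb E_K\alpha=\sigma(T)/L\le\eta/2$. Hoeffding's inequality for sampling without replacement then gives $\Pr[\alpha>\eta]\le\exp(-\eta^2D/2)$. So, for large $\ell$,
$$\Pr[P(T)\ne P_0(T)]\le\exp(-D^{1/3}/2).$$

Fix the coins of an algorithm making at most $\exp(D^{1/4})$ queries, and run it on $P_0$. With probability $1-o(1)$, the functions $P$ and $P_0$ agree on all its queries and on its output, so it behaves identically on $P$. Its expected profit is thus at most $1-e^{-(1+\eta)^2/d}+o(1)$. For small $\eta$, averaging gives a function $P$ as claimed.

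Finally, $m=N|V|$ satisfies $\log m=O(\ell^k)$, so we can take $c=1/(2k)$. There are $m(t|\mathcal H|)^{td}=m^{O(1)}$ elements. They have equal weights, which we scale to 1. □

## 4. A Subexponential Upper Bound

We now run the greedy algorithm on a larger family of sets. In the three lemmas below, $\gamma>0$ is fixed, $m$ is a large upper bound on the number of items, $B>0$, and every item costs at most $B/16$.

Put $s_i=W(\{i\})+B/m^2$, and let $c_{ij}=w(S_i\cap S_j)/d$ for $i\ne j$. Write $s(A)=\sum_{i\in A}s_i$, and let $c(A)$ be the total weight $c_{ij}$ of the pairs inside $A$. Let $\partial_AY$ be the weight of the pairs between $Y$ and $A\setminus Y$, and put $\partial=\partial_{\mathcal S}$. Note that $\sum_jc_{ij}\le s_i$ and $s(\mathcal S)\le m^3\min_is_i$.

On $\mathbb R^A$ use the norm $\|h\|^2=\sum s_ih_i^2$. Let $L_A$ be the self-adjoint operator with quadratic form $\sum_{\{i,j\}\subseteq A}c_{ij}(h_i-h_j)^2$. Considering one element at a time shows that its spectrum lies in $[0,1]$. Given $\tau>0$, call $A$ *simple* if $L_A$ has at most $m^\gamma$ eigenvalues in $[0,\tau]$.

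The first lemma is a weighted form of the decomposition in [1], with the same proof.

**Lemma 4.1.** *For every $\nu>0$ there is $\tau=\tau(\nu,\gamma)\in(0,1/2]$ such that every $A$ has a partition into simple sets that cuts pairs of total weight at most $\nu s(A)$.*

*Proof.* Suppose $A$ is not simple, and scale $s$ and $c$ so that $s(A)=1$. Let $K=I-L_A$, a reversible Markov matrix, and let $t=\lfloor\gamma\ln m/(8\tau)\rfloor$. Then
$$\sum_is_i\|K^t(1_i/s_i)\|^2=\operatorname{tr}K^{2t}\ge m^\gamma(1-\tau)^{2t}\ge m^{\gamma/2}.$$
Choose $i$ with $\|K^t(1_i/s_i)\|^2\ge m^{\gamma/2}$. The squared norms of the iterates of $1_i/s_i$ are nonincreasing and start at most at $m^3$. So some iterate $h\ge0$, of mean 1, has $\|h\|^2\ge m^{\gamma/2}$ and $\|Kh\|^2\ge m^{-3/t}\|h\|^2$. It follows that
$$\langle h,L_Ah\rangle\le\|h\|^2-\|Kh\|^2=O(\tau/\gamma)\|h\|^2.$$

Let $h'=(h-\|h\|^2/4)_+$. Then $\|h'\|^2\ge\|h\|^2/2$ and $\langle h',L_Ah'\rangle\le\langle h,L_Ah\rangle$. The support of $h'$ has measure at most $4m^{-\gamma/2}\le m^{-\gamma/3}$. By Cauchy–Schwarz,
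$$\sum c_{ij}|h_i'^2-h_j'^2|=O(\sqrt{\tau/\gamma})\|h'\|^2.$$
So a nonempty level set $Y$ of $h'$ has $s(Y)\le m^{-\gamma/3}s(A)$ and $\partial_AY=O(\sqrt{\tau/\gamma})s(Y)$.

Recurse on $Y$ and $A\setminus Y$, charging the cut to the items of $Y$ in proportion to $s_i$. Each item is charged at most $9/\gamma$ times. The total is $O(\tau^{1/2}\gamma^{-3/2})s(A)$, which suffices for small $\tau$. □

A feasible set may be a tiny part of $\mathcal S$, so we need a bound relative to its own size.

**Lemma 4.2.** *There are at most $m^2$ partitions of $\mathcal S$ into simple sets such that, for every $Y$, one of them cuts pairs inside $Y$ of total weight at most $\partial Y+3\nu s(Y)$.*

*Proof.* Let $Y$ have any distribution, and put $x_i=\Pr[i\in Y]$. Group the items by $\lfloor\ln x_i+u\rfloor$, with $u$ uniform in $[0,1]$ and one extra group for $x_i=0$. Apply Lemma 4.1 to each group.

A cut pair contributes at most $c_{ij}\min(x_i,x_j)$ to the expected cut inside $Y$. For positive $x_i,x_j$, the grouping separates the pair with probability at most $|x_i-x_j|/\min(x_i,x_j)$. The grouping thus contributes at most $\sum c_{ij}|x_i-x_j|\le\mathbb E\,\partial Y$. Within a group $x_i$ varies by a factor at most $e$, so the further cuts contribute at most $e\nu\,\mathbb E\,s(Y)$.

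By the minimax theorem, one distribution on partitions meets the bound in expectation for every $Y$. Only the probabilities of cutting each pair matter, so Carathéodory's theorem reduces its support to size $m^2$. □

**Lemma 4.3.** *There are $\zeta=\zeta(d,\gamma)>0$ and a family $\mathcal Q$ of $\exp(O(m^\gamma\log m))$ sets, each of cost at most $B/2$, with the following property. Every feasible set is covered by members of $\mathcal Q$ whose costs sum to at most $(d-\zeta)B$.*

*Proof.* Put $L=16d+1$ and $\nu=1/(40L^2)$, take $\tau$ from Lemma 4.1, and let $\zeta=\nu\tau$. For each block $A$ of each partition in Lemma 4.2, let $E_A$ be the span of the eigenvectors of $L_A$ with eigenvalue at most $\tau$. Take a $\sqrt{\nu B/m^2}$-net of the ball of radius $\sqrt{s(A)}$ in $E_A$. It needs only $\exp(O(m^\gamma\log m))$ points.

Each net point $h$ gives a set $Q=\{i\in A:h_i\ge1/2\}$. If $s(Q)\le2dB$, split $Q$ into at most $L$ groups, each with $s\le B/4$. This is possible since $s_i\le B/8$. Some union $Q^\circ$ of at most two groups has $c(Q^\circ)\ge c(Q)/L^2$. Let $\mathcal Q$ consist of these sets $Q^\circ$ and all singletons.

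Let $Y$ be feasible, and let $n_e$ be the number of its items containing $e$. If $\sum w_en_e\le(d-\zeta)B$, the singletons suffice. Otherwise,
$$\partial Y\le\sum_ew_e\frac{n_e(d-n_e)}d\le dW(Y)-\sum_ew_en_e\le\zeta B,$$
$$c(Y)=\sum_ew_e\frac{n_e(n_e-1)}{2d}\ge\frac{\sum_ew_en_e-W(Y)}d\ge\frac B3 .$$

Take the partition given by Lemma 4.2 for $Y$. In a block $A$, the squared distance from $1_{Y\cap A}$ to $E_A$ is at most $\partial_A(Y\cap A)/\tau$. The net point nearest to its projection gives a set $Q_A$ with
$$s(Q_A\triangle(Y\cap A))\le4\,\partial_A(Y\cap A)/\tau+4\nu B/m^2 .$$
Hence $Y'=\bigcup_AQ_A$ satisfies $s(Y\triangle Y')\le8\nu B$. By (1), $s(Y\cup Y')\le(d+9\nu)B\le2dB$, so every $Q_A^\circ$ is defined. Moreover,
$$\sum_Ac(Q_A)\ge c(Y)-\partial Y-3\nu s(Y)-s(Y\setminus Y')\ge B/4 .$$

Every set $Q$ has $W(Q)\le s(Q)-2c(Q)$, because $n-1\ge n(n-1)/d$ for $1\le n\le d$. Cover $Y$ by the sets $Q_A^\circ$, and by singletons for the remaining items. The total cost is at most
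$$s(Y\cup Y')-\frac2{L^2}\sum_Ac(Q_A)\le\Big(d+9\nu-\frac1{2L^2}\Big)B\le(d-\zeta)B.\qquad\square$$

**Theorem 4.4.** *For every $d\ge2$ and $\gamma>0$ there is $\varepsilon>0$ such that a deterministic algorithm with $\exp(O(m^\gamma))$ queries, and no restriction on running time, achieves the factor $1-e^{-1/d}+\varepsilon$.*

*Proof.* For bounded $m$, query all sets. Otherwise take $\zeta$ from Lemma 4.3 with $\gamma/2$ in place of $\gamma$. Choose a small $\eta\le1/16$ and put $h=\lceil d/\eta^2\rceil$. Try every feasible $Y$ with at most $h$ items. We may assume that $|OPT|>h$ and that $Y$ is the seed of size $h$.

In the residual instance, discard the items of cost above $\eta B'$. By (1), at most $d/\eta$ of them are in $OPT$. By (2), this loses at most $\eta P(OPT)$. Take all items of cost zero. If $B'=0$, we are done.

Otherwise, add members of $\mathcal Q$ by best ratio until their costs sum to at least $B'/2$. Then add singletons by best ratio until the sum is at least $(1-\eta)B'$. Stop early if no item has positive marginal profit. The sum never exceeds $B'$, and there are at most $m$ steps.

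Apply Lemma 2.1 with $C=(d-\zeta)B'$ in the first phase and $C=dB'$ in the second. The resulting profit is at least
$$(1-\eta)\Big(1-\exp\Big(-\frac{1-\eta}d-\frac\zeta{2d^2}\Big)\Big)P(OPT).$$
For small $\eta$ this factor exceeds $1-e^{-1/d}$. □

We close with two remarks. First, Theorem 3.6 concerns general monotone submodular profits and instances whose item sizes grow with $m$. It does not settle the question in [2] about linear profits, for which no query bound of this kind can hold.

Second, for small fixed $\varepsilon$, the number of queries needed to gain $\varepsilon$ lies between $\exp(2^{(\log m)^c})$ and $\exp(O(m^\gamma))$, where $\gamma\to0$ as $\varepsilon\to0$. We do not know which bound is closer to the truth.
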